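# The Price of Never Splitting a Micro-Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream clustering methods such as DenStream summarize data by micro-clusters of root-mean-square radius at most $\epsilon$. A micro-cluster can grow or be deleted, but it cannot be split. We determine what this restriction costs. Suppose that every prefix of the stream can be partitioned into $k$ groups of radius at most $\epsilon$, and that the summary may lose a fraction $\theta$ of the weight. For fixed $k\ge2$ and sufficiently small $\theta$, a summary whose size depends only on $k$ and $\theta$ needs radius
$$2^{\Theta(k)}\sqrt{\frac{\log(1/\theta)}{\log\log(1/\theta)}}\;\epsilon$$
in the worst case over streams and dimensions. A randomized one-pass algorithm attains this radius with $2^{O(k)}\log^5(1/\theta)$ micro-clusters, with probability at least $1-\theta$ at each time of any fixed stream. The lower bound holds even for algorithms that know the future. At any constant multiple of $\epsilon$ and a sufficiently small constant $\theta$, it forces $\Omega(W/\mu)$ micro-clusters in dimension $O(\log(W/\mu))$, although two would suffice at each moment. Here $W$ is the weight of the damped window and $\mu$ is the density threshold.

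**Keywords:** Micro-clusters, Evolving data streams, Online algorithms, Lower bounds.

## 1 Introduction

A stream that is too long to store is often summarized by micro-clusters, each recorded through its weight, linear sum and squared sum. Cao, Ester, Qian and Zhou [4] built DenStream on this representation. They bound the number of core-micro-clusters by $W/\mu$, because each has weight at least $\mu$. They also argue that an average radius is an adequate substitute for the maximal radius.

The bound $W/\mu$ ignores the geometry of the data. When the data admit a small summary at every moment, one would like an algorithm to meet three requirements:

1. Few micro-clusters. Their number should reflect the size of the best summary.
2. Small radius. Every micro-cluster should have radius close to $\epsilon$.
3. Little loss. Pruning should remove only a small fraction $\theta$ of the weight.

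For the maximal radius these requirements are easy to meet (Section 6). For the root-mean-square radius that DenStream maintains, they conflict. Write $L=\log(1/\theta)$, with logarithms to base 2. Assume that every prefix has a summary of size $k$ and that $\theta\le\theta_0(k)$. Our results are as follows.

- Radius $O(k^{3/2}5^k\sqrt{L/\log L})\,\epsilon$ can be maintained with $2^{O(k)}L^5$ micro-clusters (Theorem 4.1). For a stream fixed in advance, the guarantee holds at each time with probability at least $1-\theta$. It does not depend on the dimension, the decay rate or the stream length.
- For $k\ge2$ and $W/\mu\ge1/\theta$, radius $\frac1{200}2^{k/16}\sqrt{L/\log L}\,\epsilon$ requires more than $\theta W/\mu$ micro-clusters on some stream in dimension $O(\log(W/\mu))$ (Theorem 5.1). This applies to every algorithm that never splits a micro-cluster.
- In particular, at radius $c\epsilon$ and loss $(2c)^{-O(c^2)}$, the bound $W/\mu$ can be improved by at most a factor $(2c)^{O(c^2)}$ on such streams, even when $k=2$ (Corollary 5.1).

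Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and Section 5 the lower bound. Section 6 discusses the assumptions, and Section 7 concludes.

## 2 Related work

Additive cluster features with a radius threshold come from BIRCH [13]. CluStream [1] and DenStream [4] adapted them to evolving streams. These papers do not bound the size of the maintained summary in terms of the smallest summary of the same radius.

The closest theoretical model is the incremental clustering of Charikar, Chekuri, Feder and Motwani [5], in which clusters are merged but never split. They obtain a constant approximation for the maximal diameter. Fotakis [8] obtains a constant approximation for incremental $k$-median with $O(k)$ clusters. Online $k$-means is studied in [3, 9].

Median and means objectives control a sum over all clusters, so they permit individual clusters of large radius. By Markov's inequality, all but a fraction $\theta$ of the weight in our setting lies within $\epsilon/\sqrt\theta$ of $k$ centers. Treating the problem as $k$-center with outliers [10] therefore leads to radius of order $\epsilon/\sqrt\theta$. I know of no better earlier bound, and of no earlier lower bound, for the root-mean-square radius of every cluster.

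Our algorithm borrows three ideas. Random opening of centers is due to Meyerson [11]. Measuring the importance of a point against the prefix seen so far is the idea of online leverage and sensitivity sampling [6, 7]. Exponential prices for load balancing are due to Aspnes et al. [2]. Sums of reciprocal kernel densities also appear in recent streaming work [12]. The new ingredients are the growth bound of Lemma 4.1, the separate use of recent weight in Lemma 4.4, and the construction of Section 5.

## 3 Fundamental Concepts

A stream is a sequence of Euclidean points $p_1,p_2,\dots$ with positive weights $w_1,w_2,\dots$. Put $S_t=\sum_{s\le t}w_s$.

In the damped window of [4], $v$ points arrive per time unit and a point of age $a$ has weight $2^{-\lambda a}$. The total weight is at most $W=v/(1-2^{-\lambda})$. Radii and weight fractions are unchanged when all weights are multiplied by a common factor. We may therefore give a point with time stamp $T$ the fixed weight $2^{\lambda T}$.

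**DEFINITION 3.1.** (*radius*) A group $C$ with weight $w(C)$ and weighted centroid $o$ has radius
$$r(C)=\Big(\frac1{w(C)}\sum_{p\in C}w_p|p-o|^2\Big)^{1/2}.$$

This is the radius in [4, Definition 3.4]. For every point $y$,
$$\sum_{p\in C}w_p|p-y|^2=w(C)\big(r(C)^2+|o-y|^2\big).\tag{3.1}$$

**DEFINITION 3.2.** (*$k$-clusterable*) A stream is $k$-clusterable if every prefix has a partition into at most $k$ groups of radius at most $\epsilon$. The partitions for different prefixes may be unrelated.

**DEFINITION 3.3.** (*no-split algorithm*) Such an algorithm maintains disjoint groups of stream points, called micro-clusters. An arriving point forms a new group. The algorithm may then merge groups and delete whole groups. Points in deleted groups are *lost*.

**DEFINITION 3.4.** (*valid summary*) The summary is $(c,N,\theta)$-valid at time $t$ if it has at most $N$ micro-clusters, each has radius at most $c\epsilon$, and the lost weight is at most $\theta S_t$.

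A heavy micro-cluster can absorb a light point at a large distance. We measure this capacity with the kernel $g(x,y)=(1+|x-y|)^{-2}$. The triangle inequality gives
$$g(x,z)\ge g(x,y)g(y,z),\qquad g(x,z)\ge\tfrac14\min\{g(x,y),g(y,z)\}.\tag{3.2}$$

**DEFINITION 3.5.** (*field and load*) A field is a positive function $\psi$ with $\psi(x)\ge g(x,y)\psi(y)$ for all $x,y$. The $\psi$-load of a weighted set $X$ is $\ell_\psi(X)=\sum_{p\in X}w_p/\psi(p)$.

Positive constants and positive multiples of $g(\cdot,z)$ are fields, as are their sums and maxima. The definition gives
$$\sum_{p\in X}w_p\,g(x,p)\le\ell_\psi(X)\,\psi(x).\tag{3.3}$$

**PROPERTY 3.1.** *Let $X$ be partitioned into at most $k$ groups with weights $M_i$, centroids $o_i$ and squared radii at most $\delta\le1/9$. Let $\varphi>0$ and $F=\varphi+\sum_{p\in X}w_pg(\cdot,p)$. Call a point* stray *if it is farther than $1/2$ from the centroid of its group. Then:*

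*(a) $F$ is within a factor 2 of $\varphi+\sum_iM_i\,g(\cdot,o_i)$.*

*(b) The $F$-load of $X$ is at most $4k$, and that of the stray points is at most $18k\delta$.*

*Proof.* Over group $i$, the weighted mean of $1/g(p,o_i)$ is at most $(1+\sqrt\delta)^2\le2$. By convexity, the mean of $g(p,o_i)$ is at least $1/2$. Part (a) now follows from (3.2).

By (a), a point of group $i$ has load at most $2w_p(1+|p-o_i|)^2/M_i$. For a stray point this is at most $18w_p|p-o_i|^2/M_i$. Summing proves (b). ∎

## 4 Clustering Algorithm

Throughout this section the stream is $k$-clusterable and $L$ is sufficiently large in terms of $k$. With a large absolute constant $C_0$, put
$$Z=25^kL,\qquad \delta=\frac{\log L}{C_0k^3Z},\qquad\Gamma=\delta^{-1/4},\qquad\kappa=1028k,\qquad\eta=20k\kappa\delta,$$
$$A=8L/\delta,\qquad Q=40k\kappa AZ,\qquad B=8Q,\qquad A'=4BL\Gamma.$$
Rescale space so that $\epsilon^2=\delta$. We will maintain radius at most 4.

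For the analysis, fix a partition of each prefix as in Definition 3.2, and call its parts the *reference groups*. The algorithm does not know them.

**4.1 Micro-cluster Maintenance.** *Era $j$* consists of the times $t$ with $\theta^{-j}\le S_t<\theta^{-j-1}$. During it we use the floor $\varphi=\varphi_j=\theta^{1-j}$. Thus $\varphi\le\theta S_t$, and the points of all eras before $j-1$ have total weight below $\varphi$.

Apart from some singletons, each micro-cluster has a fixed *hub* $h$, which is its first point. A point that opens a hub or joins one by proximity is a *resident*. Every other point is a *guest*.

A hub stores the weight $m_h$ of its residents, the part $m'_h$ of that weight received since the last reset, and two counters $y_h,y'_h$ that start at 0. Define
$$f^{\rm new}=\sum_hm'_h\,g(\cdot,h),\qquad f^{\rm old}=\varphi+\sum_h(m_h-m'_h)\,g(\cdot,h),\qquad f=f^{\rm old}+f^{\rm new}.$$
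The algorithm charges a guest to recent weight even when this is $\Gamma$ times more expensive than charging it to old weight. This preference saves the factor $\log L$.

---
**Algorithm 1 Place** $(p,w,(a_h),(y_h))$

1. Put $\psi=\sum_ha_hg(p,h)$.
2. Call $h$ a candidate if $a_hg(p,h)\ge\psi/(2\cdot\text{number of hubs})$.
3. With $x_h=w/(a_hg(p,h))$, choose a candidate minimizing $x_he^{Ly_h}$.
4. Merge $p$ into its micro-cluster and add $x_h$ to $y_h$.

---
**Algorithm 2 Insert** $(p,w)$

1. Update the era $j$ and the floor. If $j$ has changed, delete all micro-clusters opened before era $j-1$, and set all $m'_h,y_h,y'_h$ to 0.
2. If a hub $h$ opened in era $j$ has $|p-h|\le1$, merge $p$ into its micro-cluster and add $w$ to $m_h$ and $m'_h$.
3. Otherwise, with probability $q=\min\{1,Aw/f(p)\}$, open a hub at $p$ with $m_h=m'_h=w$.
4. If neither happened, $p$ is a guest. Apply the first rule that fits:
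   - (a) If $w\ge f(p)/A'$, keep $p$ as a singleton without a hub.
   - (b) If $f^{\rm new}(p)\ge f^{\rm old}(p)/\Gamma$, call Place$(p,w,(m'_h),(y'_h))$.
   - (c) If $f(p)\ge2\varphi$, call Place$(p,w,(m_h),(y_h))$.
   - (d) Delete $p$.
5. If $\sum_hm'_h/f^{\rm old}(h)>\Gamma$, reset all $m'_h$ and $y'_h$ to 0.

---

A subscript $t$ denotes the value after processing $p_t$. A new *epoch* begins at the start of an era and at each reset in line 5. A guest never triggers such a reset. Within an epoch $f^{\rm old}$ is constant, and (3.3) gives
$$f_t^{\rm new}\le\Gamma f^{\rm old}.\tag{4.1}$$

We compare $f_t$ with the true field
$$F_t=\varphi+\sum_{s\le t}w_s\,g(\cdot,p_s).$$
It depends only on the stream and is nondecreasing in $t$. Since residents are within distance 1 of their hubs, $f_t\le4F_t$ always holds.

**4.2 Growth of the Field.** We first show that the true field cannot change substantially very often.

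**LEMMA 4.1.** *In each era there are numbers $\gamma_t\in\{0\}\cup(8,\infty)$, depending only on the stream, such that $\sum_t\gamma_t\le Z$ and, for all $s\le t$ in the era,*
$$F_t\le\kappa\,2^{\gamma_{s+1}+\dots+\gamma_t}F_s.\tag{4.2}$$

*Proof.* We build a list of *cones* $(o,M)$, initially empty. Its envelope is the field $E=\max\{\varphi,\max Mg(\cdot,o)\}$. At time $t$, while some reference group has $M_i>256E(o_i)$, add the cone $(o_i,M_i)$. Its *gain* is $\log(M_i/E(o_i))>8$, evaluated before the addition. Let $\gamma_t$ be the total gain at time $t$.

An addition of gain $\gamma$ multiplies $E$ by at most $2^\gamma$ at every point. Property 3.1(a) and the monotonicity of $F_t$ give
$$E_t/2\le F_t\le514k\,E_t.$$
This proves (4.2). It remains to bound the total gain.

*Step 1: there are few maximal cones.* Say that $(o',M')$ *dominates* another cone $(o,M)$ if $M\le M'g(o,o')$. A cone is *maximal* if no cone dominates it.

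Let $(o,M)$ be maximal after time $t$, so that $E_t(o)=M$. The reference group that produced it has weight at least $M/2$ within distance $1/2$ of $o$. At these points $F_t\le\frac94\cdot514kM$. Their $F_t$-load is therefore at least $1/(2313k)>18k\delta$. One of them is not stray at time $t$, so $o$ is within distance 1 of a current reference centroid.

If two cones have apexes within distance 2, the later one has $M'>256M/9$ and dominates the earlier one. Hence there are at most $k$ maximal cones after each time. At most $k$ cones are added per time, so there are at most $2k-1$ maximal cones just before any addition.

*Step 2: a potential.* Give a cone $z=(o,M)$ the height $a_z=\log(M/\varphi)\in(0,2L]$. Put $\rho=-\log g$, evaluated at apexes when its arguments are cones. By (3.2), $\rho$ satisfies the triangle inequality and
$$\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}+2.\tag{4.3}$$
The addition rule gives $|a_y-a_z|+\rho(y,z)>8$ for distinct cones. Two facts follow:

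- If $z$ dominates $y$, then $a_z-a_y\ge\rho(y,z)$ and $a_z-a_y>4$.
- If $z,z'$ are distinct and maximal, then $|a_z-a_{z'}|<\rho(z,z')$ and $\rho(z,z')>4$.

Domination is transitive, so every nonmaximal cone is dominated by a maximal one.

For a sequence $z_1,\dots,z_m$ of listed cones, with $m\le2k$ and repetitions allowed, define
$$b_i(x)=\max\Big\{0,\ \max_{l<i}\big(a_{z_l}-\rho(x,z_l)\big)\Big\},\qquad e_i=\big(a_{z_i}-b_i(z_i)\big)_+.$$
The *value* of the sequence is $\sum_i5^{2k-i}e_i$. Let $\Phi$ be the largest value. Then $0\le\Phi\le2L\cdot25^k/4\le Z$.

*Step 3: a sequence of distinct maximal cones attains $\Phi$.* In an optimal sequence, let $y=z_i$ be the first nonmaximal cone. Replace it by a maximal cone $z$ that dominates it. Write $b=b_i$, let $e(y)$ and $e(z)$ be the old and new values of $e_i$, and put $\Delta=e(z)-e(y)$.

The function $b$ is 1-Lipschitz for $\rho$. Hence every later $b_l$ rises pointwise by at most
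$$R=\min\{e(z),\ 2(a_z-a_y)\}.$$
Here the first bound compares the new cone with $b$, and the second compares it with the old cone. We claim that $R\le4\Delta$.

If $e(y)=0$, then $\Delta=e(z)$. If $b(z)=0$, then $\Delta\ge a_z-a_y$. In both cases the claim holds. Otherwise $b(z)=a_{z'}-\rho(z',z)$ for an earlier cone $z'$, which is maximal. Also $z'\ne z$, since $e(y)>0$. Using $b(y)\ge a_{z'}-\rho(z',y)$, we get
$$\Delta\ge a_z-a_y+\rho(z',z)-\rho(z',y).$$
There are two cases.

1. If $\rho(y,z)\le\rho(z',z)$, then (4.3) gives $\Delta\ge a_z-a_y-2\ge(a_z-a_y)/2$.
2. Otherwise (4.3) gives $\rho(z',y)\le a_z-a_y+2$. Thus $\Delta\ge\rho(z',z)-2\ge\rho(z',z)/2$, while $e(z)\le2\rho(z',z)$.

This proves the claim. Since $5^{2k-i}\ge4\sum_{l>i}5^{2k-l}$, the replacement does not lower the value. Repeat until all cones are maximal. Then remove repeated cones. They contribute zero, and their removal only raises later coefficients.

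*Step 4.* Just before an addition, Steps 1 and 3 give an optimal sequence of length at most $2k-1$. Appending the new cone raises its value by at least the gain. The total gain is therefore at most $Z$. ∎

Cut each era just before every time with $\gamma_t>0$. This gives at most $Z$ *periods*. Within a period, $F_t$ grows by a factor of at most $\kappa$.

**4.3 Radius and Memory.** Call era $j$ *good* if at most $4Q$ hubs are opened in it and the following holds at the last time $e$ of each of its periods: the guests of eras $j-1$ and $j$ seen so far have $F_e$-load at most $20k\delta$.

**LEMMA 4.2.** *An era is good with probability at least $1-(2kZ+1)e^{-2L}$. At every time $t$ of a good era $j$, the guests of eras $j-1$ and $j$ seen so far have $F_t$-load at most $\eta$, and $F_t\le8f_t$.*

*Proof.* Fix an era and a ball of radius $1/2$. Once a hub opens in the ball, all later points of that era in the ball are residents. Consider the process
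$$\mathbf 1[\text{no hub of this era has opened in the ball}]\cdot\exp\Big(\sum q\Big),$$
where the sum is over the guests of this era in the ball. It is a supermartingale, because $(1-q)e^q\le1$. So the sum reaches $2L$ with probability at most $e^{-2L}$.

A guest $p_s$ has $q\ge Aw_s/(4F_s(p_s))$. Outside the exceptional event, the guests in the ball therefore satisfy $\sum w_s/F_s(p_s)\le8L/A=\delta$.

Apply this to eras $j-1$ and $j$, and to the balls around the reference centroids at the ends of the periods of era $j$. There are at most $2kZ$ events. If none is exceptional, adding the stray points gives the load bound $2k\delta+18k\delta$ at each period end. Assume this from now on.

At any other time of the period the load is at most $\kappa$ times larger, hence at most $\eta$. Split $F_t$ into the floor, the older eras, the residents and the guests. By (3.3),
$$F_t\le2\varphi+4(f_t-\varphi)+\eta F_t.$$
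As $\eta\le1/2$, this gives $F_t\le8f_t$.

Except at the first time of a period ending at $e$, line 3 now uses $q\le8\kappa Aw/F_e(p)$. By Property 3.1(b), the probabilities used in the era sum to at most $Z(1+32k\kappa A)\le Q$. If $n$ counts the hubs opened, then $2^ne^{-\sum q}$ is a supermartingale. The probability that $\sum q\le Q$ and $n>4Q$ is thus at most $2^{-4Q}e^Q\le e^{-2L}$. ∎

**LEMMA 4.3.** *A good era has at most $18Z/\log L$ epochs.*

*Proof.* Let $s<t$ be consecutive resets in line 5 within the era. The test at time $t$ implies $\sum_hm_h/f_s(h)>\Gamma$. On the other hand, $f_t(h)\ge F_t(p)/32$ for every resident $p$ of $h$. Property 3.1(b) then gives $\sum_hm_h/f_t(h)\le128k$.

Some hub therefore has $f_t(h)/f_s(h)>\Gamma/(128k)$, and so $F_t(h)/F_s(h)>\Gamma/(4096k)$. By (4.2), for large $L$,
$$\gamma_{s+1}+\dots+\gamma_t\ge\tfrac12\log\Gamma\ge\tfrac1{16}\log L.$$
Lemma 4.1 leaves room for at most $2+16Z/\log L$ epochs. ∎

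Call a guest *warm* if it is handled by rule (b), and *cold* if it is handled by rule (c) or (d).

**LEMMA 4.4.** *In a good era, the warm guests of each epoch satisfy $\sum w_t/f_t^{\rm new}(p_t)\le1$. The cold guests of the whole era satisfy $\sum w_t/f_t(p_t)\le1/2$.*

*Proof.* Fix an epoch with last time $e$. By (4.1) and Lemma 4.2, $F_e\le16\Gamma f^{\rm old}$. The warm sum is therefore at most
$$\Gamma\sum w_t/f^{\rm old}(p_t)\le16\Gamma^2\eta=O(k^2\sqrt\delta)\le1.$$

For the cold guests, divide the residents counted in $f^{\rm new}_e$ into classes. Class 0 contains those that are stray at time $e$. Class $i\ge1$ contains the remaining ones in reference group $i$ of time $e$. Let $u_i(t)$ be the weight of class $i$ that has arrived by time $t$, and let $f^i_t$ be its contribution to $f_t^{\rm new}$.

By (3.3) and Property 3.1(b),
$$f^0_t\le72k\delta F_e\le1152k\delta\Gamma f^{\rm old}\le f^{\rm old}.$$
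The hubs of class $i\ge1$ lie within $3/2$ of $o_i$. Hence $f^i_t$ is within a factor 7 of $u_i(t)g(\cdot,o_i)$.

Call class $i\ge1$ *awake* at time $t$ if $u_i(t)\ge u_i(e)/\Gamma$. The set of awake classes only grows, so the epoch splits into at most $k+1$ intervals on which this set is constant. Let $x=p_t$ be a cold guest in an interval with last time $t'$. Since rule (b) did not apply,
$$\sum_{i\text{ awake}}f^i_{t'}(x)\le49\Gamma f_t^{\rm new}(x)\le49f^{\rm old}(x).$$
By (4.1),
$$\sum_{i\ge1\text{ not awake}}f^i_{t'}(x)\le\frac{49}{\Gamma}f_e^{\rm new}(x)\le49f^{\rm old}(x).$$
Thus $f_{t'}(x)\le100f^{\rm old}(x)\le100f_t(x)$, and $F_{t'}(x)\le800f_t(x)$.

Lemma 4.2, applied at time $t'$, bounds the cold sum of this interval by $800\eta$. By Lemma 4.3, the cold sum of the era is at most
$$800\eta\,(k+1)\cdot\frac{18Z}{\log L}=O\Big(\frac{k^3\delta Z}{\log L}\Big)=O(1/C_0).$$
We choose $C_0$ to make this at most $1/2$. ∎

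**LEMMA 4.5.** *If eras $j-1$ and $j$ are good, then $y_h\le5$ and $y'_h\le5$ throughout era $j$.*

*Proof.* At most $B$ hubs exist during the era. Consider either family of counters between two of its resets. Let $Y=\sum_he^{Ly_h}$, where hubs of the era that are not yet open count with $y_h=0$. Initially $Y\le B$.

In each call of Place we have $\psi\ge f(p)/(2\Gamma)$ and $w<f(p)/A'$. So every candidate has $x_h\le2Bw/\psi\le1/L$.

The shares $a_hg(p,h)/\psi$ of the candidates sum to at least $1/2$. Averaging with these shares shows that the chosen hub has $x_he^{Ly_h}\le2(w/\psi)Y$. Since $e^{Lx_h}-1\le2Lx_h$, the call multiplies $Y$ by at most $1+4Lw/\psi$. It follows that
$$y_h\le\frac{\ln B}{L}+4\sum\frac w\psi.$$
The first term is at most 1 for large $L$. The sum is at most 1 by Lemma 4.4, because $\psi=f^{\rm new}(p)$ in rule (b) and $\psi\ge f(p)/2$ in rule (c). ∎

**THEOREM 4.1.** *For every $k\ge1$ and $\theta\le\theta_0(k)$ there is a randomized one-pass no-split algorithm with the following property. On every fixed $k$-clusterable stream with positive weights, and at each time, its summary is*
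$$\Big(O\big(k^{3/2}5^k\sqrt{L/\log L}\big),\ \ 2^{O(k)}L^5,\ \ \theta\Big)\text{-valid}$$
*with probability at least $1-\theta$. It stores $O(1)$ vectors and numbers per micro-cluster.*

*Proof.* Consider a time $t$ in era $j$. For large $L$, eras $j-2$, $j-1$ and $j$ are all good with probability at least $1-\theta$. Empty eras count as good. Assume this event.

*Radius.* A live hub $h$ has existed only in eras $j-1$ and $j$. Its residents contribute at most $m_h$ to $\sum w_p|p-h|^2$. A guest contributes at most $w/g(p,h)=x_ha_h$.

By Lemma 4.5, the cold guests contribute at most $5m_h$ in each of the two eras. The warm guests of an epoch contribute at most 5 times the largest value of $m'_h$ in that epoch so far. These values count disjoint sets of residents, so all warm guests together contribute at most $5m_h$.

The total is at most $16m_h$. By (3.1), the radius is at most $4=(4/\sqrt\delta)\epsilon$, which is the stated bound.

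*Size.* There are at most $B$ hubs. The guests of a period satisfy $\sum w_s/f_s(p_s)\le8\kappa\cdot20k\delta=8\eta$. Hence each of the two eras creates at most $8\eta ZA'$ singletons. The total is $B+16\eta ZA'\le2^{O(k)}L^5$.

*Loss.* A lost point is of one of three kinds.

- It arrived before era $j-1$. Such points weigh less than $\varphi_j$ in total.
- It is a guest of era $j-1$ placed at a hub of era $j-2$. Only rule (c) does this, since these hubs have $m'_h=0$. As $w\le w/g(p,h)$, such guests weigh at most $5\sum_hm_h\le5\varphi_j$, where the sum is over those hubs.
- It was deleted by rule (d) in era $j-1$ or $j$. Since $f(p)<2\varphi$ there, Lemma 4.4 bounds this weight by $\varphi_j$ per era.

The loss is at most $8\varphi_j\le8\theta S_t$. Running the algorithm with $\theta/8$ in place of $\theta$ completes the proof. ∎

## 5 Lower Bound

The hard stream repeatedly presents a batch of separated dense points that only one heavy site can absorb. It then adds weight near the batch. The reference partition moves the batch to this new weight and frees the heavy site. A no-split algorithm cannot do so.

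**5.1 Construction.** Set $\epsilon=1$, and let $c\ge1$. Let $\mu$ be a positive integer with $W/\mu\ge1/\theta$.

The first $\lceil1/\lambda\rceil$ time units contain at least $W/2$ arrivals. Our stream will fit into them, so all faded weights stay in $[1/2,1]$. By (3.1), a group $C$ then has radius at most 1 whenever
$$C\text{ contains at least }2\sum_{p\in C}|p-a|^2\text{ copies of some point }a.\tag{5.1}$$

A *site* is a location that receives points. Fix a coordinate axis and put
$$N=\lceil16\theta W/\mu\rceil,\qquad u=2\mu N,\qquad P_0=\lceil2\cdot10^4c^2\rceil,\qquad P_{i+1}=P_i^4.$$
Then $32\theta W\le u\le34\theta W$. Choose $N$ vectors orthogonal to the axis, of length $3c$ and at mutual distance at least $3c$. A standard sphere packing provides them in dimension $O(\log N)$.

A *batch* at an axis point $a$ consists of $2\mu$ copies of each of the $N$ translates of $a$ by these vectors. It has $u$ points.

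A *package of level $i$* has at most $uP_i$ points, all within distance $P_i$ of an axis point $a$ called its anchor. It is defined recursively.

- A level-0 package is a batch at $a$ followed by $\lceil18c^2u\rceil$ copies of $a$.
- A level-$(i+1)$ package consists of eight level-$i$ packages, one after another, with anchors $a+3P_i,a+6P_i,\dots,a+24P_i$. They are followed by $10^4uP_i^3$ copies of $a$.

The size and distance bounds follow by induction. A complete package satisfies (5.1), because $2\cdot8uP_i(25P_i)^2=10^4uP_i^3$. A level-$i$ package contains $8^i$ batches.

For $k\ge3$, let $i=\lfloor(k-3)/8\rfloor$ and let an *item* be a level-$i$ package. For $k=2$, let $i=0$ and let an item be a single batch. Put
$$P=P_i,\qquad J=\lceil385c^2/8^i\rceil,\qquad D=P^{2J+1}.$$
The stream is as follows.

1. Send $8uD^2$ copies of the axis point $H=-D$.
2. For $j=1,\dots,J$, send an item at the axis point $P^{2j}$. Then send copies of the origin until it has $16uP^{4j+1}$ copies.

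After round $j$ there are at most $uP^{4j+2}$ points outside $H$. The whole stream has at most $uP^{4J+3}$ points. Distinct sites are at least $3c$ apart, and all sites other than $H$ are at distance between $D$ and $2D$ from it.

**5.2 Analysis.** In the next two lemmas, assume $uP^{4J+3}\le W/2$.

**LEMMA 5.1.** *The stream is $k$-clusterable. For every batch $G$,*
$$\sum_q\operatorname{dist}(q,G)^{-2}\le15u/P_0,\tag{5.2}$$
*where the sum is over the points outside $H$ that arrive before $G$.*

*Proof.* The copies of $H$, together with any part of one batch, satisfy (5.1). We keep the current batch in this group until its level-0 package is complete or, for $k=2$, until the round ends.

A second group holds the origin and the items of all completed rounds. It satisfies (5.1), since
$$2\sum_{l\le j}uP(2P^{2l})^2\le16uP^{4j+1}.$$
For $k=2$ no further group is needed.

A level-0 package in progress needs one further group. If level $i$ needs $K_i$ groups, then level $i+1$ needs at most $\max\{7+K_i,9\}$, because each completed subpackage is one group. Thus $K_i\le8i+1\le k-2$.

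For (5.2), consider a level-$l$ package that contains $G$. Its earlier siblings have at most $7uP_l$ points, all at distance at least $P_l$ from $G$. Summing over $l$ gives at most $14u/P_0$. If $G$ lies in round $j+1$, the earlier rounds have at most $uP^{4j+2}$ points, all at distance at least $P^{2j+2}/2$. They contribute at most $u/P_0$. ∎

Call the moment when a batch has just been completed a *checkpoint*.

**LEMMA 5.2.** *No run of a no-split algorithm is $(c,\theta W/\mu,\theta)$-valid at all checkpoints.*

*Proof.* Suppose that some run is. Let $C$ be a micro-cluster at a checkpoint. At least half of its weight lies within $\sqrt2c$ of its centroid. This ball contains only one site $y$, which we call the *home* of $C$.

Let $n_y(C)$ be the number of copies of $y$ in $C$. Using (3.1) and the fact that weights lie in $[1/2,1]$, we obtain
$$|C|\le4n_y(C),\qquad\sum_{p\in C}|p-y|^2\le12c^2n_y(C).\tag{5.3}$$

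Consider the $u$ points of the batch $G$ just completed.

- At most $2\theta W\le u/4$ are lost.
- At most $8\mu\cdot\theta W/\mu\le u/4$ lie in micro-clusters whose home is in $G$.
- By (5.2) and (5.3), at most $12c^2\cdot15u/P_0\le u/4$ lie in micro-clusters whose home is an earlier site other than $H$.

So at least $u/4$ of them lie in micro-clusters with home $H$. Mark these points.

We claim that every live or deleted micro-cluster $C$ contains at most $12c^2n_H(C)/D^2$ marked points. When points of $C$ are marked, its home is $H$, and the claim follows from (5.3). Merging preserves the claim because both sides are additive. Deletion changes neither side.

Summing over all live and deleted micro-clusters, at most $96c^2u$ points are marked. There can thus be at most $384c^2$ batches. But there are $8^iJ\ge385c^2$ of them, a contradiction. ∎

**THEOREM 5.1.** *Let $k\ge2$ and $\theta\le\theta_0(k)$, and put*
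$$c=\tfrac1{200}\,2^{k/16}\sqrt{L/\log L}.$$
*For every damped window and positive integer $\mu$ with $W/\mu\ge1/\theta$, there is a $k$-clusterable stream in dimension $O(\log(W/\mu))$ with the following property. There are at most $L$ fixed times such that every run of every no-split algorithm fails to be $(c,\theta W/\mu,\theta)$-valid at one of them.*

*Proof.* For large $L$ we have $c\ge1$ and $\log P_0\le2\log L$. Also $2^{k/8}\le3\cdot2^i$. Hence
$$(4J+3)\log P\le\Big(\frac{1540c^2}{8^i}+7\Big)4^i\cdot2\log L\le\frac L4+14\cdot4^i\log L\le\frac L2.$$
The stream therefore has at most $u\theta^{-1/2}\le34\sqrt\theta\,W\le W/2$ points, and Lemmas 5.1 and 5.2 apply. The number of checkpoints is at most $385c^2+8^i$, which is at most $L$ for large $L$. ∎

A randomized algorithm thus fails at some fixed time with probability at least $1/L>\theta$. So Theorem 5.1 excludes the same kind of guarantee that Theorem 4.1 provides. Taking $k=2$ and $L$ a large constant times $c^2\log(2c)$ gives the following.

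**COROLLARY 5.1.** *For every $c\ge1$ there is $\theta=(2c)^{-O(c^2)}$ with the following property. Whenever $W/\mu\ge1/\theta$, some 2-clusterable stream in dimension $O(\log(W/\mu))$ forces every no-split algorithm that keeps radius at most $c\epsilon$ and loss at most $\theta$ to hold more than $\theta W/\mu$ micro-clusters.*

## 6 Discussion

*Pruning.* DenStream itself does not bound the lost fraction, since it is designed to remove noise. In our stream, however, every site receives at least $2\mu$ points and becomes a core object. Avoiding the lower bound by pruning means discarding dense data.

*The maximal radius.* Suppose that every prefix can be covered by $k$ balls of radius $\epsilon$. Let a point join any micro-cluster whose first point is within $2\epsilon$, and open a new one if there is none. The first points are more than $2\epsilon$ apart, so there are at most $k$ micro-clusters. Each point is within $4\epsilon$ of its centroid, and nothing is lost. This classical rule shows that the unbounded factor comes from defining the best summary by an average radius.

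*Streams without fading.* For $n$ points of unit weight, apply Theorem 4.1 with $\theta=n^{-2}$. For fixed $k$ and large $n$, with probability at least $1-1/n$, nothing is ever lost, there are $O(\log^5n)$ micro-clusters, and their radii are $O(\sqrt{\log n/\log\log n})\,\epsilon$.

Section 5 also applies to unit weights, with $W=n$, $\mu=1$ and $\theta=n^{-\alpha}$ for any fixed $0<\alpha<1$. A sufficiently small constant times the same radius then requires more than $n^{1-\alpha}$ micro-clusters, already for $k=2$.

*Growing $k$.* If $k$ may grow with $1/\theta$, the radius can be forced to be polynomial in $1/\theta$. After $H$, send $\lceil385c^2\rceil$ level-0 packages at spacing $3P_0$, and take $k=\lceil385c^2\rceil+1$. The sum in (5.2) is at most $\sum_{l\ge1}uP_0/(lP_0)^2\le2u/P_0$, and $D=(2c)^{O(1)}$ suffices. The stream has $u(2c)^{O(1)}$ points. The proof of Lemma 5.2 therefore applies with $c=\theta^{-\alpha}$, for a small absolute constant $\alpha>0$ and all sufficiently small $\theta$.

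## 7 Conclusion

We have compared micro-clusters that are never split with the best summary of each prefix. For fixed $k\ge2$, small $\theta$ and unrestricted dimension, the necessary and sufficient radius factor is $2^{\Theta(k)}\sqrt{\log(1/\theta)/\log\log(1/\theta)}$. At constant radius factor and sufficiently small constant loss, the counting bound $W/\mu$ is optimal up to a constant, even on streams that always have a summary of size two.

The constants in our algorithm are large, and we make no claim about its practical performance. Three questions remain open: the exact base of the exponential in $k$, whether $O(k)$ micro-clusters suffice at the optimal radius, and whether a deterministic algorithm with small memory can attain it.

## References

[1] C. C. Aggarwal, J. Han, J. Wang, and P. S. Yu. A framework for clustering evolving data streams. In *Proc. of VLDB*, 2003.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.

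[3] R. Bhattacharjee, J. Imola, M. Moshkovitz, and S. Dasgupta. Online $k$-means clustering on arbitrary data streams. arXiv:2102.09101.

[4] F. Cao, M. Ester, W. Qian, and A. Zhou. Density-based clustering over an evolving data stream with noise. In *Proc. of SDM*, 2006.

[5] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 33(6), 2004.

[6] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proc. of APPROX/RANDOM*, 2016.

[7] V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. In *Proc. of FOCS*, 2023.

[8] D. Fotakis. Incremental algorithms for facility location and $k$-median. *Theoret. Comput. Sci.*, 361, 2006.

[9] E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online $k$-means clustering. In *Proc. of ALENEX*, 2016.

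[10] R. M. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. In *Proc. of APPROX*, 2008.

[11] A. Meyerson. Online facility location. In *Proc. of FOCS*, 2001.

[12] Q. Zhang. Streaming algorithms for Gaussian kernel density statistics. arXiv:2609.09622, 2026.

[13] T. Zhang, R. Ramakrishnan, and M. Livny. BIRCH: An efficient data clustering method for very large databases. In *Proc. of SIGMOD*, 1996.
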